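# Tight Accuracy Bounds for Indifference-Zone Elimination under Heterogeneous Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Selection problems in simulation and bandit learning are often solved by sampling all surviving arms and discarding those that fall behind. The procedures of Paulson and of Kim and Nelson (KN) find the best arm with probability $1-\delta$, provided that it leads every other arm by $\varepsilon$. Without this provision, small losses can add up along a chain of eliminations. We determine how large the total can be. For $K$ independent arms whose variances span $m\le\sqrt K$ dyadic scales, we show that the loss of KN at confidence $1-\delta$ can be of order

$$\varepsilon\sqrt{m\,\ln(K^m/\delta)\big/\ln(K/\delta)}.$$

We then prove a matching upper bound for all sub-Gaussian rewards. This identifies, up to universal constants, the calibration that makes KN probably approximately correct (PAC). At fixed confidence the loss grows like the logarithm of the variance ratio, and we show that under common random numbers it grows like the square root. Finally, with a common sub-Gaussian parameter, Paulson's procedure is PAC up to a universal factor in the tolerance, and this factor cannot be one.

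## 1 Introduction

Fully sequential elimination is one of the oldest methods for selecting the best of $K$ stochastic alternatives, or *arms*. Each surviving arm is sampled once per round, and an arm is discarded when its total reward trails that of a rival by more than a margin. In the procedure of Paulson (1964), the margin decreases linearly to zero. Kim and Nelson (2001), using a bound of Fabian (1974), extended the method to unequal and unknown variances and to correlated arms. Their KN procedure is a standard tool of ranking and selection; see Hong et al. (2021) for a review.

These procedures are fast because they discard an arm once it is unlikely to be *better by $\varepsilon$* than a rival, without waiting for evidence that it is worse. Their analysis requires the indifference-zone assumption that the best arm leads all others by $\varepsilon$. A user can rarely verify this, and with many arms it usually fails (Ni et al., 2017). The best arm may then be eliminated by a slightly worse arm, which is eliminated by a slightly worse arm in turn. Adding up the pairwise guarantees bounds the loss only by a multiple of $K\varepsilon$. In this work we ask how good the returned arm really is.

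The question connects ranking and selection with PAC best-arm identification, where the returned arm must be within $\varepsilon$ of the best on every instance (Even-Dar et al., 2006). Eckman and Henderson (2018, 2021) study when an indifference-zone guarantee implies a PAC guarantee. They show that the implication can fail, and they give sufficient conditions for it. Other authors obtain PAC guarantees by designing different procedures (Kao and Lai, 1980; Ma and Henderson, 2017; Ni et al., 2017). For Bernoulli arms and a constant margin, Leu and Levin (1999) bound the probability of correct selection at every configuration of means.

We keep the Paulson and KN elimination rule as it is, and allow the arms to have different noise distributions. This is the situation for which KN was designed, and it is the usual one in bandit theory. We know of no published bound in this setting that improves on the sum of the pairwise guarantees.

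We make four contributions.

First, we construct independent Gaussian instances on which a new loss is incurred at every scale of variance. At fixed confidence and with many arms, KN loses order $\varepsilon\log\rho$, where $\rho$ is the ratio of the largest variance to the smallest.

Second, we prove an upper bound for all sub-Gaussian rewards that matches the lower bound jointly in $K$, $\delta$ and $\rho$. The match is up to universal constants, except when $\rho$ is exponential in $\sqrt K$, where a factor $(\ln K)^{3/2}$ may remain.

Third, we treat common random numbers, where the loss has order $\varepsilon\min\{K,\sqrt\rho\}$. We also transfer both results to the version of KN that estimates the variances.

Fourth, we show that Paulson's procedure is not PAC over sub-Gaussian arms with a common parameter, although its indifference-zone guarantee holds over that class.

Section 2 sets up the problem and states the lower bound. Section 3 develops the upper bound, and Section 4 contains the extensions. The proofs are in the appendices.

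## 2 Problem and Framework

We describe the selection problem in Section 2.1 and the procedures in Section 2.2. Section 2.3 illustrates how losses accumulate, and Section 2.4 gives the lower bound.

### 2.1 The Good-Selection Problem

There are $K\ge2$ arms. The reward vectors $(X_1(n),\dots,X_K(n))$ are i.i.d. over rounds $n\ge1$, and arm $i$ has unknown mean $\mu_i$. We define all rewards whether or not they are observed, and write

$$S_i(n)=\sum_{t\le n}X_i(t),\qquad Z_i(n)=S_i(n)-n\mu_i .$$

A centered variable $\xi$ is *sub-Gaussian with proxy $v$* if $\mathbb E e^{\eta\xi}\le e^{\eta^2v/2}$ for all real $\eta$. For Gaussian variables we take the proxy to be the variance.

**Assumption 1.** The arms are independent, $X_i(n)-\mu_i$ is sub-Gaussian with proxy $v_i>0$, and $\max_i v_i\le\rho\min_i v_i$. We set $D_{ij}=v_i+v_j$.

The *loss* of a procedure that returns arm $\hat\imath$ is $\Delta=\max_i\mu_i-\mu_{\hat\imath}$. The procedure is *$(\varepsilon,\delta)$-PAC* on a class of instances if $\mathbb P(\Delta>\varepsilon)\le\delta$ on each of them. Throughout, $\delta\le1/8$ and

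$$L=\ln\frac K\delta,\qquad m=\min\{K,\;1+\lfloor\log_2\rho\rfloor\},\qquad \Lambda=\ln\frac{K^m}{\delta}.$$

Note that $L\le\Lambda\le mL$. The letters $c,C$ denote positive universal constants, which may change from line to line.

### 2.2 Triangular Elimination Algorithms

**Definition 2.** A *race* is specified by a tolerance $\varepsilon>0$, a first round $n_0\ge1$, and finite horizons $T_{ij}=T_{ji}$. In round $n\ge n_0$, arm $j$ *beats* arm $i\ne j$ if

$$S_j(n)-S_i(n)\ \ge\ \frac\varepsilon2\,(T_{ij}-n)_+ . \tag{1}$$

If the two sums are equal, we also require $j<i$. All arms start active. Each round removes every arm beaten by an arm that was active at the start of the round. The last active arm is returned.

The leading active arm is never removed. After round $\max\{n_0,\lceil T_{ij}\rceil\}$, at most one of $i,j$ is active. Hence every race terminates.

**Definition 3.** For $h>0$, let $\tau_{ij}=h^2D_{ij}/\varepsilon^2$. The procedure $\mathrm{KN}(h)$ is the race with $n_0=1$ and $T_{ij}=\tau_{ij}$.

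The known-variance KN procedure uses $h^2=2\ln\frac{K-1}{2\delta}$. Paulson's procedure with slope $\varepsilon/2$ has equal $v_i$ and uses $h^2=2\ln\frac{K-1}{\delta}$. Both choices satisfy $L\le h^2\le 2L$, and we call them the *standard calibrations*.

### 2.3 The Accumulation of Losses

**Example 4.** Take three independent Gaussian arms, with $\varepsilon=1$ and $h=2$.

| Arm | Mean | Variance | Horizon against the preceding arm |
|---|---|---|---|
| A | $0$ | $1$ | |
| B | $-0.6$ | $10^2$ | $404$ |
| C | $-1.2$ | $10^4$ | $40{,}400$ |

Arms A and B finish their comparison by round 404, when the margins involving C are still very wide. At its horizon, each difference of sample means has standard deviation $1/2$. To overtake A there, arm C needs an error of $2.4$ standard deviations. It can also win through two separate errors of $1.2$ standard deviations, one that lets B remove A and one that lets C remove B.

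The example suggests two effects. Several moderate errors at different time scales can be more likely than one large error. Moreover, if B and C are replaced by large groups, then the luckiest member of each group supplies the required error with high probability. These effects produce the terms $\ln(1/\delta)$ and $m\ln K$ in $\Lambda$.

### 2.4 A Lower Bound on the Loss

We allow some slack in the horizons, so that the result will also apply to estimated variances.

**Theorem 5.** Let $h^2\ge L/2$, and suppose that

$$m\le\sqrt K\quad\text{or}\quad\delta\le K^{-m}. \tag{2}$$

For every $\varepsilon$ and $n_0$, there is a Gaussian instance satisfying Assumption 1 on which every race with deterministic horizons $T_{ij}\in[\tau_{ij},\frac54\tau_{ij}]$ has

$$\mathbb P\left(\Delta\ge c\,\frac{\varepsilon}{h}\sqrt{m\Lambda}\right)>2\delta .$$

If (2) fails, the same holds with $c/(\ln K)^{3/2}$ in place of $c$.

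Appendix A proves Theorem 5. The instance is a ladder of groups, with geometrically increasing variances and linearly decreasing means. Each group removes the survivor of the preceding group before the next group becomes involved.

## 3 Heir Analysis of Triangular Elimination

This section shows that no instance is worse than the ladder by more than a constant factor. Section 3.1 decomposes the loss, Section 3.2 bounds the estimation errors in the decomposition, and Section 3.3 states the resulting guarantee. The horizons may now be random, provided that they are determined by the first $n_0$ rounds.

### 3.1 Decomposing the Loss

Fix a best arm $i_0$. If it is never removed, then $\Delta=0$. Otherwise, define a chain recursively. If $i_{r-1}$ is removed, let $n_r$ be the round of its removal, and let $i_r$ be the lowest-indexed active arm that beats it in that round.

We have $n_1\le n_2\le\cdots$. Within one round the chain moves strictly upward in the ranking of the arms, so it never repeats an arm and ends at $\hat\imath$. For $n\ge n_1$, the *heir* $H(n)$ is the last $i_r$ with $n_r\le n$.

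**Lemma 6.** Let either $Y_i=Z_i$ for all $i$, or $Y_i=Z_i-Z_{i_0}$ for all $i$. Suppose that the increments of $Y_i$ have proxy $s_i^2$. Almost surely on the event that $i_0$ is removed,

$$\Delta\le-\frac{Y_{i_0}(n_1)}{n_1}+\sum_{n\ge n_1}\frac{Y_{H(n)}(n)}{n(n+1)}+M-\frac\varepsilon2\sum_r\left(\frac{T_{i_{r-1}i_r}}{n_r}-1\right)_+ . \tag{3}$$

Here $M$ is a random variable such that, for all fixed $\eta,x>0$,

$$\mathbb P\left(M>\frac\eta2Q+\frac x\eta\right)\le e^{-x},\qquad Q=\sum_{n\ge n_1}\frac{s_{H(n)}^2}{(n+1)^2}. \tag{4}$$

We set $M=Q=0$ if $i_0$ is never removed.

The proof is in Appendix B.1. The sample mean of the heir never falls at a change of heir. It can fall between changes, either by regressing toward its true mean or through fresh noise. These are the second and third terms of (3). Neither depends on the length of the chain, because there is only one heir at a time.

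### 3.2 Bounding the Estimation Errors

The regression term needs a bound that holds at all times. We use a standard peeling argument (see, e.g., Howard et al., 2021). Let $\varphi(x)=\max\{x^{1/4},x^{3/4}\}$.

**Lemma 7.** Let $Y$ be a random walk whose centered i.i.d. increments have proxy $s^2>0$. For all $t_0,u>0$,

$$\mathbb P\left(\exists n\ge1:\ |Y(n)|>u\,s\sqrt{t_0}\;\varphi(n/t_0)\right)\le8e^{-u^2/4}.$$

The proof is in Appendix B.2. The function $\varphi$ is increasing, $\varphi(x)/x$ is decreasing, and

$$\int_{1/y}^\infty\frac{\varphi(x)}{x^2}\,dx=\frac43\left(y^{3/4}-1\right)+4\le4y^{3/4}\qquad(y\ge1). \tag{5}$$

Suppose that an arm enters the chain a factor $y$ before its horizon. By (5), its regression grows at most like $y^{3/4}$, whereas the margin subtracted in (3) grows like $y$. Very early eliminations therefore cannot increase the loss by much.

### 3.3 Accuracy of the KN Procedure

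Let $\mathcal T$ be the event that $T_{ij}\ge\tau_{ij}$ for all pairs. It always holds for $\mathrm{KN}(h)$.

**Theorem 8.** Under Assumption 1, if $h^2\ge L/200$, then every race satisfies

$$\mathbb P\left(\mathcal T\text{ holds and }\Delta>C\,\frac\varepsilon h\sqrt{m\Lambda}\right)\le\delta .$$

Appendix C proves Theorem 8 by grouping the arms into dyadic variance classes and bounding the contribution of each class to (3). Theorems 5 and 8 immediately give the following characterization.

**Corollary 9.** Suppose that $h^2\ge L/2$ and that (2) holds. Let $r^*$ be the smallest $r$ such that $\mathrm{KN}(h)$ has $\mathbb P(\Delta>r\varepsilon)\le\delta$ on all instances satisfying Assumption 1. Then

$$c\,\frac{\sqrt{m\Lambda}}h\le r^*\le C\,\frac{\sqrt{m\Lambda}}h .$$

In particular, the procedure is $(\varepsilon,\delta)$-PAC if $h^2\ge Cm\ln(K^m/\delta)$, and it is not if $h^2\le c\,m\ln(K^m/\delta)$.

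Under a standard calibration, $r^*$ has order $\sqrt{m\Lambda/L}$. This is of order $m$ when $\delta\ge1/K$, and of order $\sqrt m$ when $\delta\le K^{-m}$. When $\rho=1$, it shows that Paulson's procedure is $(C\varepsilon,\delta)$-PAC for any number of sub-Gaussian arms.

## 4 Generalizations of the Accuracy Bounds

### 4.1 Common Random Numbers

KN permits correlated arms, because simulating all arms with common random numbers can reduce the variances of their differences.

**Assumption 10.** The reward vector is jointly Gaussian. The quantities $D_{ij}=\operatorname{Var}(X_i(n)-X_j(n))$, $i\neq j$, are positive and satisfy $\max D_{ij}\le\rho\min D_{ij}$.

We define $\tau_{ij}$ and $\mathcal T$ from these $D_{ij}$ as before.

**Theorem 11.** Let $b^*=(\varepsilon/h)\min\{K,\sqrt\rho\}\sqrt L$.

1. Under Assumption 10, if $h^2\ge L/200$, then every race has $\mathbb P(\mathcal T\text{ holds and }\Delta>Cb^*)\le\delta$.
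2. Suppose that $\rho\le K$ or $\delta\le1/K$. For every $\varepsilon,h,n_0$, there is an instance satisfying Assumption 10 on which every race with deterministic horizons $T_{ij}\in[\tau_{ij},\frac54\tau_{ij}]$ has $\mathbb P(\Delta\ge cb^*)>2\delta$.

The proof is in Appendix D.1. Correlation changes the dependence on $\rho$ from logarithmic to polynomial, because one random error can now decide many comparisons in the same direction.

### 4.2 Estimated Variances

The procedure published by Kim and Nelson (2001) computes the sample variance $\widehat D_{ij}$ of $X_i-X_j$ from the first $n_0$ rounds. With $f=n_0-1$, it runs the race with

$$T_{ij}=\frac{\hat h^2\widehat D_{ij}}{\varepsilon^2},\qquad \hat h^2=f\left[\left(\frac{K-1}{2\delta}\right)^{2/f}-1\right].$$

**Corollary 12.** Consider this procedure on Gaussian arms. Let $r=\sqrt{m\Lambda/L}$ under Assumption 1, and let $r=\min\{K,\sqrt\rho\}$ under Assumption 10.

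1. If $n_0\ge1+L$, then $\mathbb P(\Delta>Cr\varepsilon)\le\delta$ on every instance.
2. Suppose that $n_0\ge1+1600L$, and that (2) or the condition of Theorem 11(2) holds, respectively. Then $\mathbb P(\Delta\ge cr\varepsilon)>\delta$ on some instance.

The proof is in Appendix D.2.

### 4.3 A Common Sub-Gaussian Parameter

Paulson's indifference-zone guarantee does not need normality. By inequality (6) below, an arm that is worse than the best by at least $\varepsilon$ ever beats it with probability at most $e^{-h^2/2}=\delta/(K-1)$. One might therefore expect the factor $C$ for $\rho=1$ to be an artifact of our proof. The next result shows that some factor larger than one is necessary.

**Theorem 13.** Fix an even integer $T\ge2$. There is a sequence of parameters $(K,\varepsilon,\delta)$ with $\delta\to0$, and of instances with independent arms of proxy $1$, for which Paulson's procedure has horizon $T$ and

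$$\mathbb P(\Delta=1.06\,\varepsilon)\ge\delta^{0.995}.$$

The proof is in Appendix D.3. It uses a large group of arms with rare jumps. One of them removes the best arm halfway through the race, after which the leading sample mean of the group regresses quickly. Along the sequence, $\varepsilon$ tends to infinity and $K$ is polynomial in $1/\delta$.

### 4.4 Conclusion

All the upper bounds come from following the heir of the best arm. For independent arms, the heir can incur one loss of bounded size at each scale of variance. For correlated arms, its loss is governed by how far it can travel in the metric $\sqrt{D_{ij}}$. Our constants are large and have not been optimized, so the results give the order of the required calibration and not its numerical value. We also leave open the exact order outside the side conditions of Theorems 5 and 11, and the case of very short first stages.

## A Proof of the Lower Bound

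We use two standard consequences of Ville's inequality. If $Y$ is a centered random walk with increments of proxy $s^2$, or a Brownian motion with variance parameter $s^2$, then for $\alpha,\beta,x,t>0$,

$$\mathbb P\big(\exists n:\ Y(n)\ge\alpha+\beta n\big)\le e^{-2\alpha\beta/s^2},\qquad \mathbb P\Big(\sup_{n\le t}|Y(n)|>x\Big)\le2e^{-x^2/(2s^2t)}. \tag{6}$$

**Normalization.** In Appendices A, C and D.1 we multiply all rewards by $h/\varepsilon$. The tolerance becomes $h$, the horizons are unchanged, and $\tau_{ij}=D_{ij}$. Multiplying a normalized loss by $\varepsilon/h$ restores the original units.

### A.1 A Single Scale

**Lemma 14.** Let $B\ge1$, and let $G_0,\dots,G_B$ be independent standard normal variables. There is a universal $c_1>0$ such that, for $t=c_1\sqrt{\ln(B/\delta)}$, both $\mathbb P(\max_{b\ge1}G_b>t)$ and $\mathbb P(\max_{b\ge1}G_b-G_0>t)$ exceed $2\delta$.

*Proof.* Choose $c'>0$ such that $\mathbb P(G_1>c'\sqrt{\ln(1/u)})>2u$ for all $u\le1/8$. This is possible because the upper $2u$-quantile of $G_1$, divided by $\sqrt{\ln(1/u)}$, is positive and continuous and tends to $\sqrt2$ as $u\to0$.

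Put $u=\min\{\delta,1/B\}$ and $c_1=c'/\sqrt2$, so that $t\le c'\sqrt{\ln(1/u)}$. If $u=\delta$, then

$$\mathbb P(G_1-G_0>t)\ge\mathbb P(G_1>t)>2\delta.$$

Otherwise $u=1/B$, and the event $\{\max_{b\ge1}G_b>t,\ G_0<0\}$ has probability at least $(1-e^{-2})/2>2\delta$. ∎

Give all arms independent Gaussian noise of variance $2n_0/5$. Let one arm have mean $0$, and let the others have mean $-c_1\sqrt{\frac25\ln\frac{K-1}\delta}$. All horizons are at most $n_0$, so the race returns the arm with the largest sample mean in round $n_0$. Each sample mean has variance $2/5$. Since $\ln\frac{K-1}\delta\ge L/2$, Lemma 14 gives

$$\mathbb P(\Delta\ge c\sqrt L)>2\delta. \tag{7}$$

### A.2 The Ladder

**Lemma 15.** Let $h\ge1$ and $0<g\le h/28$. Let $p,B\ge1$ and $R\ge8$ be integers with $pB<K$. There is an independent Gaussian instance with variance ratio $R^p$ on which every race with deterministic horizons in $[\tau_{ij},\frac54\tau_{ij}]$ has

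$$\mathbb P(\Delta=pg)\ge\Big(1-\big(1-c_0e^{-9g^2}\big)^B-4Ke^{-g^2R/6}\Big)_+^{\,p+1},$$

where $c_0\in(0,1)$ is universal.

*Proof.* Put one arm in level $0$. Divide the others among levels $1,\dots,p$, with at least $B$ in each. Arms of level $k$ have mean $-kg$ and variance $a_k=2n_0R^k$. For such an arm write $Z_i(n)=a_kW_i(n/a_k)$, where the $W_i$ are independent standard Brownian motions.

**Step 1: The events.** Let $E_k$ be the event that both of the following hold.

(a) Every arm $i$ of level $k$ has $|W_i(t)|\le g$ for $t\le3/R$, and $|W_i(t)|\le gR$ for $t\le3R$.

(b) If $k\ge1$, some arm $b$ of level $k$ has $W_b(t)>3g-\frac h4(1-t)_+$ for all $t\in[0,3/2]$.

The events $E_0,\dots,E_p$ are independent. By (6), condition (a) fails with probability at most $4Ke^{-g^2R/6}$.

For (b), fix one arm and consider the three independent events

- $W(1)\ge3g+8$;
- $W(t)-tW(1)>-\frac18(1-t)-8t$ on $[0,1]$;
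- $W(t)-W(1)>-8$ on $[1,3/2]$.

Together they imply the inequality in (b), because $3g+\frac18\le\frac h4$. A standard Brownian bridge meets the line $-\alpha(1-t)-\beta t$ with probability $e^{-2\alpha\beta}$. Hence the last two events hold together with probability at least $1/2$. The first has probability at least

$$(2\pi)^{-1/2}e^{-(3g+9)^2/2}\ge(2\pi)^{-1/2}e^{-81-9g^2}.$$

So (b) fails with probability at most $(1-c_0e^{-9g^2})^B$.

It remains to show that an arm of level $p$ wins on $\bigcap_kE_k$. Let phase $0$ consist of the rounds $n\le3a_0$, and let phase $k\ge1$ consist of the rounds $3a_{k-1}<n\le3a_k$. We prove by induction that, after phase $k$, the active arms are one arm of level $k$ and all arms of higher levels.

**Step 2: Higher levels are not involved in phase $k$.** By induction, every arm active in phase $k$ has level at least $k-1$. Take a round $n$ of this phase, an active arm $i$ of level $k'>k$, and another active arm $j$ of level $l\le k'$.

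Condition (a) gives $|Z_i(n)|\le ga_{k'}$. If $l=k'$, the same bound holds for $j$, and the means agree. If $l<k'$, then $n\le3a_{l+1}$, so

$$|Z_j(n)|\le ga_{l+1}\le ga_{k'},\qquad n|\mu_i-\mu_j|\le3g(k'-l)a_{l+1}\le3ga_{k'}.$$

In both cases $|S_i(n)-S_j(n)|\le5ga_{k'}<\frac h4a_{k'}$. The margin is at least $\frac h2(1-\frac3R)a_{k'}>\frac h4a_{k'}$, so neither arm beats the other. This also proves the claim for $k=0$.

**Step 3: The previous survivor is removed.** Let $k\ge1$, let $j$ be the survivor of level $k-1$, and write $a=a_k$. All horizons among $j$ and the arms of level $k$ are less than $3a$. By Step 2, exactly one of these arms survives the phase. Suppose that it is $j$.

Let $b$ be given by (b). For $n\le3a/2$ we have $Z_j(n)\le ga$ and $gn\le2ga$, and therefore

$$S_j(n)-S_b(n)=gn+Z_j(n)-Z_b(n)<\frac h4(a-n)_+ . \tag{8}$$

Every horizon between $j$ and an arm of level $k$ lies in $[a,3a/2]$. Thus (8) shows that $j$ does not beat $b$ in these rounds.

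An active arm $b'$ of level $k$ does not beat $j$, so $S_{b'}(n)-S_j(n)\le\frac h2(\frac{3a}2-n)$. Adding (8) gives

$$S_{b'}(n)-S_b(n)<\frac h2(2a-n).$$

Since $T_{bb'}\ge2a$, arm $b'$ does not beat $b$ either. Hence $b$ is active in round $3a/2$, which belongs to phase $k$. In that round its margin against $j$ is zero, and by (8) it beats $j$. This contradiction completes the induction. ∎

### A.3 Proof of Theorem 5

Let $m_0$ be a sufficiently large universal constant. If $m<m_0$, then $\sqrt{m\Lambda}\le m_0\sqrt L$, and (7) proves the theorem. Assume from now on that $K\ge m\ge m_0$. Note that $h\ge1$, since $L\ge\ln16$.

Put $\Gamma=\Lambda/m$, so that $\ln K\le\Gamma\le L\le2h^2$. Choose

$$g=\frac{\sqrt\Gamma}{40}\le\frac h{28},\qquad R=2^{15},\qquad p=\Big\lfloor\frac{m-1}{15}\Big\rfloor\ge\frac m{30}.$$

Then $R^p\le\rho$ and $pg\ge\sqrt{m\Lambda}/1200$. Because $\Gamma\ge\ln m_0$ is large,

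$$c_0e^{-9g^2}\ge e^{-\Gamma/16},\qquad4Ke^{-g^2R/6}\le e^{-2\Gamma}.$$

**Case 1: $\delta\le K^{-m}$.** Here $\Lambda\le2\ln(1/\delta)$. Lemma 15 with $B=1$ gives

$$\mathbb P(\Delta=pg)\ge\big(e^{-\Gamma/16}-e^{-2\Gamma}\big)^m\ge e^{-\Lambda/4}\ge\sqrt\delta>2\delta .$$

**Case 2: $\delta>K^{-m}$ and $m\le\sqrt K$.** Here $\Gamma<2\ln K$. Take $B=\lceil\sqrt K\rceil$, which satisfies $pB<K$. Lemma 15 gives

$$\mathbb P(\Delta=pg)\ge1-\sqrt K\big(e^{-K^{3/8}}+K^{-2}\big)\ge\frac12>2\delta .$$

**Case 3: (2) fails.** Use instead $g=1/28$, $B=R=\lceil C\ln K\rceil$ and $p=\lfloor(m-1)/B\rfloor$. Then $pB<K$ and $R^p\le2^{Rp}\le\rho$. For large $C$, each of the two subtracted terms in Lemma 15 is at most $K^{-2}$, so $\mathbb P(\Delta=pg)\ge1/2$. Since $m>\sqrt K$ and $K$ is large, $pg\ge cm/\ln K$. Finally, $\sqrt{m\Lambda}\le m\sqrt{2\ln K}$ in this case. ∎

## B Proofs of the Lemmas in Section 3

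### B.1 Proof of Lemma 6

Since $i_r$ beats $i_{r-1}$ in round $n_r$, inequality (1) gives

$$\mu_{i_{r-1}}-\mu_{i_r}\le\frac{Y_{i_r}(n_r)-Y_{i_{r-1}}(n_r)}{n_r}-\frac\varepsilon2\left(\frac{T_{i_{r-1}i_r}}{n_r}-1\right)_+ .$$

The left sides sum to $\Delta$. On the right, arm $i_0$ contributes $-Y_{i_0}(n_1)/n_1$. Each arm $i=i_r$ with $r\ge1$ contributes

$$\frac{Y_i(n_r)}{n_r}-\frac{Y_i(n_{r+1})}{n_{r+1}}=\sum_{n=n_r}^{n_{r+1}-1}\left[\frac{Y_i(n)}{n(n+1)}-\frac{Y_i(n+1)-Y_i(n)}{n+1}\right].$$

For the returned arm we set $n_{r+1}=\infty$ and read $Y_i(n_{r+1})/n_{r+1}$ as $0$. This is justified by Lemma 7, which gives $Y_i(n)=O(n^{3/4})$ almost surely and also shows that both series converge. Summing over $r$ proves (3), with

$$M=-\sum_{n\ge n_1}\frac{Y_{H(n)}(n+1)-Y_{H(n)}(n)}{n+1}.$$

The event $\{n_1\le n\}$, and the heir $H(n)$ on that event, are determined by the first $n$ rounds. Let $M_N,Q_N$ be the sums restricted to $n<N$. Then $\exp(\eta M_N-\eta^2Q_N/2)$ is a nonnegative supermartingale that starts at $1$. Ville's inequality gives (4). ∎

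### B.2 Proof of Lemma 7

The claim is trivial for $u<2$, so let $u\ge2$. Fix $j\in\mathbb Z$ and consider the rounds with $2^j<n/t_0\le2^{j+1}$. By (6), a violation among these rounds has probability at most

$$2\exp\left(-\frac{u^2\varphi(2^j)^2}{2^{j+2}}\right)=2\exp\left(-\frac{u^2}4\,2^{|j|/2}\right)\le2e^{-u^2/4}\exp\big(1-2^{|j|/2}\big).$$

The result follows from $\sum_{j\in\mathbb Z}\exp(1-2^{|j|/2})<4$. ∎

## C Proof of Theorem 8

We first record an elementary inequality. For $U\ge0$, $0<\eta\le h/16$ and $y\ge1$,

$$8Uy^{3/4}+\eta y-\frac h4(y-2)_+\le23U+4\eta+8U\left(\frac{128U}h\right)^3. \tag{9}$$

For $y\le4$, the first two terms on the right suffice. For $y>4$, the left side is at most $8Uy^{3/4}-hy/16$, which is positive only if $y^{1/4}<128U/h$.

**Step 1: Variance classes.** For $k\ge0$, put $V_k=2^{k+1}\min_iv_i$. Class $k$ consists of the arms with $V_k/2\le v_i<V_k$. At most $m$ classes are nonempty. For each of them define

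$$U_k=\max_{i\text{ in class }k}\ \sup_{n\ge1}\frac{|Z_i(n)|}{V_k\,\varphi(n/V_k)}.$$

Apply Lemma 7 with $s^2=t_0=V_k$, and take a union bound over the arms. This shows that each $U_k^2/4$, and also $\max_kU_k^2/4$, is stochastically at most $\ln(8K)$ plus a standard exponential variable.

The $U_k$ are independent. A sum of $m$ independent standard exponentials exceeds $x$ with probability at most $2^me^{-x/2}$. Hence, with probability at least $1-2\delta/3$,

$$\sum_kU_k^2\le C\Lambda\qquad\text{and}\qquad\max_kU_k\le C\sqrt L\le Ch. \tag{10}$$

Apply Lemma 6 with $Y_i=Z_i$, $s_i^2=v_i$, $x=\ln(3/\delta)$ and $\eta=\sqrt{\Lambda/m}\,/250$. Since $\Lambda/m\le L\le200h^2$, we have $\eta\le h/16$. With probability at least $1-\delta$, both (10) and $M\le\eta Q/2+x/\eta$ hold. We work on this event, and assume that $\mathcal T$ holds and that $i_0$ is removed.

**Step 2: The contribution of one class.** From now on, $k$ ranges over the classes that meet the chain. Let $t_k$ be the first round $n_r$ for which $i_{r-1}$ or $i_r$ is in class $k$. Put $y_k=\max\{1,V_k/t_k\}$.

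The heir can be in class $k$ only in rounds $n\ge t_k$. We use $\frac1{n(n+1)}=\int_n^{n+1}t^{-2}dt$, the monotonicity of $\varphi$, and (5) to obtain

$$\sum_{n\ge n_1}\frac{Z_{H(n)}(n)}{n(n+1)}\le\sum_kU_k\int_{t_k/V_k}^\infty\frac{\varphi(t)}{t^2}\,dt\le4\sum_kU_ky_k^{3/4}.$$

Similarly, $Q\le\sum_kV_k/t_k\le\sum_ky_k$. If $i_0$ is in class $k$, then $t_k=n_1$. Since $\varphi(t)/t$ is decreasing, $|Z_{i_0}(n_1)|/n_1\le U_ky_k^{3/4}$.

For the margins, the event $\mathcal T$ implies

$$\left(\frac{T_{i_{r-1}i_r}}{n_r}-1\right)_+\ge\left(\frac{v_{i_{r-1}}}{n_r}-1\right)_++\left(\frac{v_{i_r}}{n_r}-1\right)_+ .$$

For each class, keep one term on the right corresponding to its first appearance. Different classes keep different terms, and the term of class $k$ is at least $(y_k/2-1)_+$. The total subtracted in (3) is therefore at least $\frac h4\sum_k(y_k-2)_+$.

**Step 3: Summation.** Substituting these bounds in (3) gives

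$$\Delta\le\frac x\eta+\sum_k\left[5U_ky_k^{3/4}+\frac\eta2y_k-\frac h4(y_k-2)_+\right].$$

By (9) and the second bound in (10), the $k$th bracket is at most $C(U_k+\eta)$. Cauchy–Schwarz and the first bound in (10) give $\sum_kU_k\le C\sqrt{m\Lambda}$. Both $m\eta$ and $x/\eta$ are also at most $C\sqrt{m\Lambda}$. Thus $\Delta\le C\sqrt{m\Lambda}$ in normalized units. ∎

## D Proofs of the Generalizations

### D.1 Proof of Theorem 11

We prove the upper bounds with $K$ and with $\sqrt\rho$ separately, and then use whichever is smaller. Both arguments take place on $\mathcal T$.

**Upper bound with $K$.** Put $\kappa=\sqrt L/30\le h/2$ and $\beta=30\sqrt L$. By (6), with probability at least $1-K^2e^{-2L}\ge1-\delta$,

$$Z_j(n)-Z_i(n)\le\kappa D_{ij}+\beta n\qquad\text{for all }i\ne j\text{ and all }n.$$

The margin is at least $\kappa(D_{ij}-n)$. So whenever $j$ beats $i$, we have $\mu_i-\mu_j\le\beta+\kappa$. The chain has fewer than $K$ steps, which gives $\Delta\le31K\sqrt L$.

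**Upper bound with $\sqrt\rho$.** Let $D=\min D_{ij}$, $Y_i=Z_i-Z_{i_0}$ and $s_i^2=D_{ii_0}$. The first term of (3) vanishes. By Lemma 7 with $t_0=D$, there is $U=C\sqrt L$ such that, with probability at least $1-\delta/2$,

$$|Y_i(n)|\le Us_i\sqrt D\,\varphi(n/D)\qquad\text{for all }i\neq i_0\text{ and all }n.$$

Write $D_r=D_{i_{r-1}i_r}$, and define

$$A=\sum_{r:\,n_r\le D/2}\frac{D_r}{n_r},\qquad y=2+\frac A{\sqrt\rho}.$$

Each summand of $A$ is at least $2$. Hence the total subtracted in (3) is at least $\frac h4A=\frac h4\sqrt\rho\,(y-2)$.

The standard deviations $\sqrt{D_{ij}}$ satisfy the triangle inequality. For $n_1\le n\le D/2$, it follows that

$$s_{H(n)}\le\sum_{r:\,n_r\le n}\sqrt{D_r}\le\sum_{r:\,n_r\le n}\frac{D_r}{\sqrt D}\le\frac{nA}{\sqrt D}.$$

We always have $s_{H(n)}\le\sqrt{\rho D}$, and $yn/D\ge1$ when $n>D/2$. Therefore

$$s_{H(n)}\le\sqrt{\rho D}\,\min\{1,yn/D\}\qquad\text{for all }n\ge n_1.$$

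Comparing sums with integrals as in Appendix C gives

$$\sum_{n\ge n_1}\frac{Y_{H(n)}(n)}{n(n+1)}\le U\sqrt\rho\int_0^\infty\min\{1,yt\}\frac{\varphi(t)}{t^2}\,dt\le8U\sqrt\rho\,y^{3/4},$$

$$Q\le\rho\int_0^\infty\frac{\min\{1,yt\}^2}{t^2}\,dt=2\rho y .$$

Let $\eta=\sqrt L/250\le h/16$, and apply (4) with parameter $\eta/\sqrt\rho$ and $x=\ln(2/\delta)$. Outside an event of total probability $\delta$,

$$\frac\Delta{\sqrt\rho}\le\frac x\eta+8Uy^{3/4}+\eta y-\frac h4(y-2).$$

Since $U\le Ch$, inequality (9) bounds the right side by $C\sqrt L$.

**Lower bound.** Put $k=\lfloor\min\{K,\sqrt\rho\}/2\rfloor$. If $k=0$, the instance of (7) suffices. Otherwise let $B=\lfloor(K-1)/k\rfloor\geq 1$ and $D=4n_0/5$.

In each round, draw independent $N(0,D)$ variables $\xi_1,\dots,\xi_B$. The best arm has reward $0$. For $1\le b\le B$ and $1\le j\le k$, arm $(b,j)$ has reward $j(\xi_b-g)$, where $g>0$ is chosen below. Any remaining arms have mean $-kg$ and their own independent $N(0,D)$ noise. All $D_{ij}$ lie in $[D,2k^2D]$, so Assumption 10 holds.

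Regard the best arm as $(b,0)$ for every $b$. The horizon between $(b,j)$ and $(b,j+1)$ is at most $n_0$. Let $\bar\xi_b\sim N(0,4/5)$ be the average of $\xi_b$ over the first $n_0$ rounds. In round $n_0$, almost surely one of the following happens for each $b$:

- $\bar\xi_b>g$, and each of $(b,0),\dots,(b,k-1)$ is beaten by its successor;
- $\bar\xi_b<g$, and each of $(b,1),\dots,(b,k)$ is beaten by its predecessor.

If $\max_b\bar\xi_b>g$, then every arm with mean above $-kg$ is removed, and $\Delta=kg$. By Lemma 14, this has probability greater than $2\delta$ when $g=c_1\sqrt{\frac45\ln(B/\delta)}$.

It remains to check that $\ln(B/\delta)\ge L/2$. This is immediate if $\delta\le1/K$. If $\rho\le K$, then $B\ge\sqrt K/2$, and so $B/\delta\ge\sqrt{K/\delta}$. ∎

### D.2 Proof of Corollary 12

Each ratio $\widehat D_{ij}/D_{ij}$ has law $\chi^2_f/f$. We use the standard Chernoff bounds

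$$\mathbb P(\chi_f^2/f\le t)\le(et)^{f/2},\qquad\mathbb P(|\chi_f^2/f-1|>t)\le2e^{-ft^2/8}\qquad(0<t<1).$$

We also have $\hat h^2\ge2\ln\frac{K-1}{2\delta}\ge L$.

**Part 1.** Let $f\ge L$. By the first bound and a union bound, all ratios exceed $e^{-5}$ with probability at least $1-\delta/2$. On this event $\mathcal T$ holds with $h^2=e^{-5}L$. This value is at least $\ln(2K/\delta)/200$, because $\ln(2K/\delta)\le\frac54L$. Apply Theorem 8 or Theorem 11(1) with $\delta/2$ in place of $\delta$.

**Part 2.** Let $f\ge1600L$. Then $\hat h^2\le4L$. By the second bound, all ratios lie in $[0.9,1.1]$ with probability at least $1/2$. On this event the horizons lie in $[\tau_{ij},\frac54\tau_{ij}]$ for $h^2=0.9\hat h^2\ge L/2$.

Take the instance of Theorem 5 or Theorem 11(2) for this $h$. For Gaussian rewards, the first-stage sample covariance is independent of the sums $(S_i(n))_{i\le K,\,n\ge n_0}$. We may therefore condition on the horizons and apply the theorem. The resulting probability is greater than $\frac12\cdot2\delta$. ∎

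### D.3 Proof of Theorem 13

We use the Kearns–Saul inequality (Kearns and Saul, 1998; Berend and Kontorovich, 2013). It states that if $\zeta$ is Bernoulli with mean $q<1/2$, then $\zeta-q$ is sub-Gaussian with proxy $(1-2q)\big/\big(2\ln\frac{1-q}q\big)$.

**Step 1: The instance.** Let $\varepsilon\to\infty$ with $T$ fixed. Put

$$s=\frac T2,\qquad J=0.8\,\varepsilon,\qquad q=\frac1{1+e^{J^2/2}},\qquad B=\lceil Jq^{-s}\rceil,\qquad\vartheta=\frac{\varepsilon^2T}4 .$$

Then $\ln B=(0.64+o(1))\vartheta$. There are $K=2B+1$ independent arms:

- the best arm, with law $N(0,1)$;
- $B$ *jump arms*, with rewards $-0.895\,\varepsilon+J(\zeta-q)$;
- $B$ *bad arms*, with law $N(-1.06\,\varepsilon,1)$.

All have proxy $1$. Set $\delta=2Be^{-\vartheta}=e^{-(0.36+o(1))\vartheta}$. Paulson's calibration is then $h^2=2\vartheta$, and its horizon is $T$.

Call $S_i(n)/(n\varepsilon)$ the *score* of arm $i$ in round $n\le T$, and write $x=\sqrt{T/n}$. On this scale, all pairs have the same margin $(x^2-1)/2$.

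**Step 2: The events.** With probability tending to one, the following statements hold.

(i) Some jump arm $j$ has $\zeta=1$ in each of the first $s$ rounds. This fails with probability at most $e^{-J}$.

(ii) No jump arm has $\zeta=1$ more than $s$ times in $T$ rounds. This fails with probability at most $B2^Tq^{s+1}\to0$.

(iii) In every round, all bad arms have score at most $-1.06+\sqrt{0.32}\,x+o(1)$. The bad arm $b$ with the largest $S_b(T)$ has score $-1.06+\sqrt{0.32}+o(1)$ in every round.

For (iii), the maximum of $B$ independent standard normal variables is $(1+o(1))\sqrt{2\ln B}$ in probability, and $\sqrt{2\ln B/T}=(\sqrt{0.32}+o(1))\varepsilon$. The differences $S_i(n)/n-S_i(T)/T$ of the bad arms are centered, have variance at most $1$, and are independent of all the final sums. For arm $b$ they are therefore $o(\varepsilon)$ in probability. In particular, the score of $b$ stays in $(-0.4945,-0.494)$.

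Independently, consider the event

(iv) The first $s$ rewards of the best arm are all at most $-0.598\,\varepsilon$.

It has probability $\exp(-(0.598^2+o(1))\vartheta)$. Since $0.598^2<0.995\cdot0.36$, all four events hold with probability at least $\delta^{0.995}$ for large $\varepsilon$.

**Step 3: Arm $b$ wins.** In a round $n<T$, another bad arm leads $b$ by at most $\sqrt{0.32}\,(x-1)+o(1)<(x^2-1)/2$. In round $T$, arm $b$ strictly leads all other bad arms. So no bad arm beats $b$.

By (ii), a jump arm has score at most $-0.895+0.4x^2$. Its lead over $b$ is less than $0.4(x^2-1)$, so no jump arm beats $b$.

By (iv), the best arm trails $b$ in all rounds $n\le s$. Hence no arm beats $b$ in these rounds. Arm $j$ has score $-0.095-o(1)$ in these rounds, which is above that of $b$. Since the margin is common to all pairs, no arm beats $j$ either.

In round $s$, arm $j$ leads the best arm by at least $0.503-o(1)$, while the margin is $1/2$. So the best arm is removed by round $s$. It follows that $b$ is never removed, and $\Delta=1.06\,\varepsilon$. ∎
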